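\documentclass[twocolumn,pre]{revtex4}

\usepackage{amsmath}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\defn}{\textit}
\newcommand{\Tr}{\mathop\mathrm{Tr}}
\renewcommand{\Im}{\mathop\mathrm{Im}}
\newcommand{\mat}{\mathbf}

\begin{document}

\title{Spectra of sparse networks built from motifs:\\
A short proof of the message passing formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectrum of a network assembled from subgraphs, or motifs, can be computed by a message passing method of Newman, provided the factor graph that joins the motifs is locally tree-like.  Existing derivations count closed walks or use cavity arguments, and the standard rigorous treatment of large networks passes through operators on infinite graphs.  Here we give a short proof that uses only finite matrices.  We write down the resolvent as a product along paths, check it by multiplication, and cut it off at a finite distance.  The method is exact when the factor graph has no loops.  For other networks we obtain an explicit error bound which, at any fixed nonzero broadening, vanishes in the limit of large size if the factor graph is locally tree-like and the degree of a typical node remains finite.  The motifs may have any size and structure.
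\end{abstract}

\maketitle

\section{Introduction}
An undirected network of $n$ nodes is described by its adjacency matrix~$\mat{A}$, the symmetric matrix whose element~$A_{uv}$ counts the edges between nodes $u$ and~$v$.  The eigenvalues of this matrix carry information about the structure of the network and about processes taking place on it.  When the network looks locally like a tree, their distribution can be found by message passing, also called the cavity method~\cite{RCKT08,BL10}.

Newman~\cite{Newman19} extended the method to networks with short loops.  In his setting the loops are confined to subgraphs called \defn{motifs}, and only the pattern in which the motifs are joined need be locally tree-like.  His derivation expands the spectral density in closed walks, splits the walks into nested excursions, and resums the resulting series.  The same technique is used in Refs.~\cite{CN19,Hack25}.  A second route is to delete a node and factorize what remains, using Gaussian integrals or, equivalently, Schur complements.  Metz, Neri, and Boll\'e~\cite{MNB11,BMN12} had treated networks of cycles in this way, noting that other subgraphs could be handled similarly, and Pham, Peron, and Metz~\cite{PPM24} have treated edges and triangles.

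Both routes proceed as if there were no loops outside the motifs.  But the networks of interest have many long loops, and the messages travel around them.  To justify the result one must identify what the computed messages represent and show that the long loops do not matter, including close to the real axis, where the walk series diverges.  The standard tools are the Green function of an infinite covering graph (see, for instance, Ref.~\cite{Watanabe26}) and the continuity of spectra under local convergence of graphs~\cite{BL10,Bordenave16}.

In this paper we argue in the opposite direction and need none of these tools.  We start from a solution of the message passing equations and use it to build the inverse of $z\mat{I}-\mat{A}$, exactly if there are no loops outside the motifs and approximately otherwise.  The proof rests on two identities, Eqs.~\eqref{eq:local} and~\eqref{eq:residual}.  It establishes Newman's formula throughout the upper half-plane for any sparse network with a locally tree-like factor graph, in the limit of large size.  Here ``sparse'' means only that the degree of a typical node stays finite.

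Several ingredients are borrowed.  Product formulas for Green functions on trees are classical (see Ref.~\cite{AS16}), as are the related local inversion formulas for sparse matrices~\cite{SM16}.  Inverses have been assembled from solutions of local equations in free probability~\cite{Lehner01} and on covering trees~\cite{AFH07}.  Neighborhoods with messages as boundary weights are used in Ref.~\cite{BHY16}, and slowly varying cutoffs are a familiar device for Schr\"odinger operators~\cite{CFKS87}.  Our contribution is to combine these ideas into a complete elementary proof for general motifs.

\section{Networks built from motifs}
\label{sec:networks}
Suppose that each edge of the network is assigned to exactly one motif, so that $\mat{A}=\sum_\sigma\mat{A}^\sigma$, where $\mat{A}^\sigma$ is the adjacency matrix of motif~$\sigma$, padded with zeros as necessary.  The motifs are arbitrary, and self-loops and multiple edges are allowed.  We write $\mathcal{S}_u$ for the set of motifs containing node~$u$, $k_u=\sum_v A_{uv}$ for the degree of~$u$, and $c$ for the mean degree.

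The \defn{factor graph} is the bipartite graph in which each node~$u$ is joined to the motifs in~$\mathcal{S}_u$.  Let $d(u,v)$ be half the distance from $u$ to~$v$ in this graph, so that $d\le1$ for nodes that share a motif.  The \defn{$R$-neighborhood} of~$u$ is the part of the factor graph formed by the nodes with $d(u,v)\le R$ and the motifs that contain a node with $d(u,v)<R$.  For a given integer $R\ge1$ we call a node \defn{good} if its $2R$-neighborhood is a tree, and we write $\epsilon_R$ for the fraction of nodes that are not good.  A sequence of networks has a \defn{locally tree-like} factor graph if $\epsilon_R\to0$ as $n\to\infty$ for every~$R$.

Let $h_K$ be the fraction of nodes with degree greater than~$K$.  We call the sequence \defn{sparse} if
\begin{equation}
\lim_{K\to\infty}\>\limsup_{n\to\infty}\,h_K = 0.
\label{eq:sparse}
\end{equation}
This holds whenever the mean degree is bounded, since $h_K\le c/K$.  It also holds whenever the degrees have a limiting distribution, even one with infinite mean.

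\section{Message passing}

\subsection{Spectral density}
Fix $z=x+\ii\eta$ with $\eta>0$ and let $\mat{G}=(z\mat{I}-\mat{A})^{-1}$.  The quantity we want is the complex spectral density
\begin{equation}
\rho(z) = -{1\over n\pi}\Tr\mat{G}.
\end{equation}
Its imaginary part is the distribution of eigenvalues broadened by a Lorentzian of width~$\eta$, and the distribution itself is recovered as $\eta\to0^+$.

We will make repeated use of one observation.  Suppose that $\mat{M}=\mat{Z}-\mat{B}$, where $\mat{B}$ is real and symmetric and $\mat{Z}$ is diagonal with $\Im Z_{vv}\ge\eta$.  For any vector~$\phi$,
\begin{equation}
\Im\bigl(\phi^\dagger\mat{M}\phi\bigr)
  = \sum_v |\phi_v|^2 \Im Z_{vv} \ge \eta\|\phi\|^2,
\label{eq:positive}
\end{equation}
and so $\|\mat{M}\phi\|\ge\eta\|\phi\|$.  Hence $\mat{M}$ is invertible, and \emph{every row and column of the symmetric matrix~$\mat{M}^{-1}$ has Euclidean length at most~$1/\eta$}.  This applies in particular to~$\mat{G}$.

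\subsection{Message passing equations}
\label{sec:equations}
In the method of Ref.~\cite{Newman19}, each node~$u$ exchanges two messages with each motif $\sigma\in\mathcal{S}_u$.  They obey
\begin{align}
g_{\sigma u} &= {1\over z-\sum_{\tau\in\mathcal{S}_u\setminus\sigma}\mu_{u\tau}},
\label{eq:mp1}\\
\mu_{u\sigma} &= \sum_{\ell=0}^\infty\>\sum_{v_1\ldots v_\ell}
  g_{\sigma v_1}\cdots g_{\sigma v_\ell},
\label{eq:walks}
\end{align}
where the inner sum is over walks $u,v_1,\ldots,v_\ell,u$ in~$\sigma$ with all $v_i\ne u$.  The resulting estimate of the spectral density is
\begin{equation}
\hat\rho(z) = -{1\over n\pi}\sum_u m_u,\qquad
m_u = {1\over z-\sum_{\sigma\in\mathcal{S}_u}\mu_{u\sigma}}.
\label{eq:estimate}
\end{equation}
We call messages \defn{admissible} if $\Im\mu_{u\sigma}\le0$ for all of them.  This selects the physical solution and ensures that $1/g_{\sigma u}$ and $1/m_u$ have imaginary parts at least~$\eta$.

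Equation~\eqref{eq:walks} is a geometric series.  Define a matrix on the nodes of~$\sigma$ by
\begin{equation}
H^\sigma_{vw} = {\delta_{vw}\over g_{\sigma v}} - A^\sigma_{vw}.
\end{equation}
Let $\mat{H}^{\sigma\setminus u}$ be this matrix without row and column~$u$, and let $\mat{a}$ be the vector with elements $A^\sigma_{vu}$ for $v\in\sigma\setminus u$.  Both matrices are invertible by~\eqref{eq:positive}, and the sum of the series is~\cite{BMN12,CN19}
\begin{equation}
\mu_{u\sigma} = A^\sigma_{uu}
  + \mat{a}^T\bigl(\mat{H}^{\sigma\setminus u}\bigr)^{-1}\mat{a}.
\label{eq:mp2}
\end{equation}
Indeed, if we multiply the adjacency part of $\mat{H}^{\sigma\setminus u}$ by~$t$, the Taylor expansion of~\eqref{eq:mp2} in~$t$ generates the terms of~\eqref{eq:walks}.  There are no poles for real~$t$, so by Abel's theorem the two expressions agree whenever the series converges.  When it diverges, as it does for an isolated triangle with $|z|<1$, it is understood to mean~\eqref{eq:mp2}, as in the examples of Ref.~\cite{Newman19}.

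The result we prove is the following.

\medskip
\textit{For every finite network and every $z$ with $\eta>0$, Eqs.~\eqref{eq:mp1} and~\eqref{eq:mp2} have exactly one admissible solution, and iteration from any admissible starting values converges to it.  If the factor graph has no loops then $\hat\rho(z)=\rho(z)$.  In general, for all integers $R,K\ge1$,}
\begin{equation}
|\hat\rho(z)-\rho(z)| \le {1\over\pi\eta}
  \biggl[ 2\epsilon_R + 2\sqrt{h_K} + {\min(c,K)\over R\eta} \biggr].
\label{eq:main}
\end{equation}
\textit{In particular, for sparse networks with a locally tree-like factor graph, $\hat\rho(z)-\rho(z)\to0$ as $n\to\infty$ at fixed~$\eta$, uniformly in~$x$.}
\medskip

The last statement follows from~\eqref{eq:main} on letting $n$, $R$, and~$K$ tend to infinity in that order.  In the next two sections we take any admissible solution and prove the claims about~$\hat\rho$.  Section~\ref{sec:iteration}, which is independent of them, deals with finding the solution.

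\subsection{The resolvent on a tree}
\label{sec:tree}
Let $\Gamma^\sigma=(\mat{H}^\sigma)^{-1}$.  By the Schur complement formula and Eq.~\eqref{eq:mp2},
\begin{equation}
{1\over\Gamma^\sigma_{uu}} = {1\over g_{\sigma u}}-\mu_{u\sigma}
  = {1\over m_u}.
\label{eq:agree}
\end{equation}
Thus the small matrices~$\Gamma^\sigma$ agree on the diagonal wherever two motifs meet, which suggests that we join them together.

Let $T$ be a tree in the factor graph that contains all the nodes of each of its motifs.  For nodes $u,v$ of~$T$ connected by the path $u=v_0,\sigma_1,v_1,\ldots,\sigma_r,v_r=v$, define
\begin{equation}
Q_{vu} = m_u \prod_{i=1}^r
  {\Gamma^{\sigma_i}_{v_i v_{i-1}}\over m_{v_{i-1}}},
\label{eq:product}
\end{equation}
so that $Q_{uu}=m_u$.

Fix~$u$, take a motif~$\sigma$ of~$T$, and let $p$ be the node of~$\sigma$ nearest to~$u$ in~$T$.  Then $Q_{vu}=\Gamma^\sigma_{vp}Q_{pu}/m_p$ for every $v\in\sigma$, by~\eqref{eq:product} if $v\ne p$ and by~\eqref{eq:agree} if $v=p$.  Multiplying by~$\mat{H}^\sigma$ gives $\sum_w H^\sigma_{vw}Q_{wu}=\delta_{vp}Q_{vu}/m_v$.  Since $1/g_{\sigma v}=\mu_{v\sigma}+1/m_v$, this says that
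\begin{equation}
\sum_w A^\sigma_{vw}Q_{wu}
  = \biggl[ \mu_{v\sigma} + {1-\delta_{vp}\over m_v} \biggr] Q_{vu}.
\label{eq:local}
\end{equation}

Now sum over the motifs of~$T$ that contain~$v$.  If $v\ne u$, exactly one of them has $p\ne v$, namely the one leading toward~$u$.  If $v=u$, none does.  The second terms on the right therefore add up to $(1-\delta_{vu})Q_{vu}/m_v=Q_{vu}/m_v-\delta_{vu}$, and from the definition of~$m_v$ we get
\begin{equation}
\Bigl[ z-\!\sum_{\sigma\in\mathcal{S}_v\setminus T}\!\mu_{v\sigma} \Bigr] Q_{vu}
  - \sum_{\sigma\in T}\sum_w A^\sigma_{vw}Q_{wu} = \delta_{vu}.
\label{eq:inverse}
\end{equation}

If the factor graph has no loops we take $T$ to be each of its components in turn.  The first sum is then empty and~\eqref{eq:inverse} reads $(z\mat{I}-\mat{A})\mat{Q}=\mat{I}$.  Hence $G_{uu}=m_u$ and $\hat\rho=\rho$.

For any other~$T$, Eq.~\eqref{eq:inverse} still exhibits $\mat{Q}$ as the inverse of a matrix of the type in~\eqref{eq:positive}.  Its rows and columns thus always have length at most~$1/\eta$.

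\subsection{Long loops}
\label{sec:loops}
Now let the factor graph be arbitrary.  Define an $n\times n$ matrix~$\mat{P}$ by letting $P_{vu}$ be the product~\eqref{eq:product} along the shortest path when $u$ is good and $d(u,v)\le R$, and zero otherwise.

The rows and columns of~$\mat{P}$ have length at most~$1/\eta$.  For a nonzero column~$u$ this is because it is a column of the matrix~$\mat{Q}$ for the $R$-neighborhood of~$u$.  If row~$v$ is nonzero, then the $R$-neighborhood of~$v$ lies within the $2R$-neighborhood of a good node and so is a tree.  Row~$v$ of~$\mat{P}$ is a row of the matrix~$\mat{Q}$ for this tree, with some elements replaced by zero.

We taper~$\mat{P}$ using the cutoff $f_{vu}=\max[0,1-d(u,v)/R]$ and compare it with the true resolvent.  Let
\begin{equation}
\Delta_{vu} = f_{vu}P_{vu}-G_{vu}
\end{equation}
for good~$u$, and $\Delta_{vu}=0$ otherwise.  If $u$ is good and $f_{vu}\ne0$, every motif containing~$v$ belongs to the $R$-neighborhood of~$u$, and~\eqref{eq:inverse} gives $[(z\mat{I}-\mat{A})\mat{P}]_{vu}=\delta_{vu}$.  Thus $f_{vu}[(z\mat{I}-\mat{A})\mat{P}]_{vu}=\delta_{vu}$ for all~$v$, and the matrix $\mat{E}=(z\mat{I}-\mat{A})\Delta$ has elements
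\begin{equation}
E_{vu} = \sum_w A_{vw}\,(f_{vu}-f_{wu})\,P_{wu}.
\label{eq:residual}
\end{equation}
(If $u$ is not good, both sides vanish.)

The cutoff changes by at most $1/R$ across an edge, so by the triangle inequality row~$v$ of~$\mat{E}$ has length at most $k_v/(R\eta)$.  Since $\Delta=\mat{G}\mat{E}$, the Cauchy--Schwarz inequality gives
\begin{equation}
|\Tr\Delta| \le \sum_v \Bigl| \sum_u E_{vu}G_{uv} \Bigr|
  \le \sum_v {k_v\over R\eta^2} = {nc\over R\eta^2}.
\label{eq:trace}
\end{equation}
But $\Tr\Delta$ is the sum of $m_u-G_{uu}$ over the good nodes, and each of the other $n\epsilon_R$ nodes has $|m_u-G_{uu}|\le2/\eta$.  Hence
\begin{equation}
|\hat\rho(z)-\rho(z)| \le {1\over\pi\eta}
  \biggl[ 2\epsilon_R + {c\over R\eta} \biggr],
\label{eq:meandegree}
\end{equation}
which settles the case of bounded mean degree.

To allow the mean to diverge we treat the high-degree nodes as a perturbation of low rank, in the spirit of Ref.~\cite{BL10}.  Let $\Pi$ be the orthogonal projection onto the span of the columns~$v$ of~$\mat{G}$ with $k_v>K$, and write
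\begin{equation}
\Tr\Delta = \Tr\bigl[(\mat{I}-\Pi)\mat{G}\mat{E}\bigr] + \Tr(\Pi\Delta).
\end{equation}
The columns of $(\mat{I}-\Pi)\mat{G}$ have length at most~$1/\eta$ and vanish when $k_v>K$.  As in~\eqref{eq:trace}, the first term therefore has modulus at most $n\min(c,K)/(R\eta^2)$.  The second is bounded by the product of the Frobenius norms of $\Pi$ and~$\Delta$, which is at most $\sqrt{nh_K}\times2\sqrt{n}/\eta$.  Using these bounds in place of~\eqref{eq:trace} gives Eq.~\eqref{eq:main}.

The formula can also be read order by order in~$1/z$, which is the sense in which walk counting establishes it.  In this sense it holds with no condition on the degrees.  Suppose the $R$-neighborhood of~$u$ is a tree, and apply the calculation leading to~\eqref{eq:residual} to column~$u$ of its matrix~$\mat{Q}$, with $f_{vu}=1$ for $d(u,v)<R$ and $f_{vu}=0$ otherwise.  We find
\begin{equation}
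m_u-G_{uu} = \sum_{vw} G_{uv}A_{vw}(f_{vu}-f_{wu})Q_{wu}.
\end{equation}
In each nonzero term, one of $v,w$ is at distance $R-1$ from~$u$ and the other is at distance~$R$.  Expanding $(\mat{Z}-\mat{B})^{-1}$ in powers of~$\mat{B}$ shows that elements of $\mat{G}$ and~$\mat{Q}$ between nodes at distance~$d$ are $O(z^{-d-1})$ as $z\to\ii\infty$.  So $m_u-G_{uu}=O(z^{-2R-1})$, and $m_u$ generates the correct number of closed walks from~$u$ of every length less than~$2R$.

\subsection{Solving the equations}
\label{sec:iteration}
It remains to show that the admissible solution exists, is unique, and can be found by iteration, as was done numerically in Ref.~\cite{Newman19}.  We use an elementary version of the contraction arguments of Refs.~\cite{FHS06,HRS07}.

Given admissible messages~$\mu$, let $\mu^+$ be the result of applying \eqref{eq:mp1} and then~\eqref{eq:mp2} to all of them, and write $y=-\Im\mu$ and $y^+=-\Im\mu^+$.  For fixed $u$ and~$\sigma$, put $\phi=(\mat{H}^{\sigma\setminus u})^{-1}\mat{a}$ and $b_v=\sum_{\tau\in\mathcal{S}_v\setminus\sigma}y_{v\tau}$.  Because $\mat{a}$ is real, $\mat{a}^T\phi$ is the complex conjugate of $\phi^\dagger\mat{H}^{\sigma\setminus u}\phi$, so~\eqref{eq:positive} gives
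\begin{equation}
y^+_{u\sigma} = \sum_v |\phi_v|^2(\eta+b_v).
\label{eq:yplus}
\end{equation}
Thus $\mu^+$ is admissible.  Also $y^+_{u\sigma}\le\|\mat{a}\|^2/\eta$, so after one update all the $y$ and~$b$ are bounded by a constant~$\beta$ that depends only on the network and~$\eta$.

Take two sets of messages $\mu$ and~$\tilde\mu$, each the result of an update.  There is a finite~$C$ such that
\begin{equation}
|\mu_{u\sigma}-\tilde\mu_{u\sigma}| \le C\sqrt{y_{u\sigma}\tilde y_{u\sigma}}
\quad\text{for all $u,\sigma$},
\label{eq:close}
\end{equation}
since by~\eqref{eq:yplus} the square root vanishes only if $\mat{a}=0$, in which case both messages equal~$A^\sigma_{uu}$.  Subtracting the two inverses in~\eqref{eq:mp2} gives
\begin{equation}
\mu^+_{u\sigma}-\tilde\mu^+_{u\sigma}
  = \sum_v \phi_v\tilde\phi_v
    \sum_{\tau\in\mathcal{S}_v\setminus\sigma}
    (\mu_{v\tau}-\tilde\mu_{v\tau}).
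\end{equation}
Now $b_v\le\theta(\eta+b_v)$ with $\theta=\beta/(\beta+\eta)<1$, and likewise for~$\tilde b_v$.  Two applications of the Cauchy--Schwarz inequality, together with~\eqref{eq:yplus}, then yield
\begin{align}
|\mu^+_{u\sigma}-\tilde\mu^+_{u\sigma}|
  &\le C\sum_v |\phi_v\tilde\phi_v|\sqrt{b_v\tilde b_v} \nonumber\\
  &\le \theta C\sqrt{y^+_{u\sigma}\tilde y^+_{u\sigma}}\,.
\end{align}
Each update therefore multiplies the constant in~\eqref{eq:close} by~$\theta$, and after $j$ updates the two sets differ by at most $\theta^jC\beta$.  Taking $\tilde\mu=\mu^+$ shows that the iterates converge, and by continuity their limit is an admissible solution.  Taking $\mu$ and~$\tilde\mu$ to be two admissible solutions shows that they coincide.  This completes the proof.

\section{Examples}
The examples of Ref.~\cite{Newman19} are built from single edges and triangles.  For an edge joining $u$ and~$v$, Eq.~\eqref{eq:mp2} is just $\mu_{u\sigma}=g_{\sigma v}$.  For a triangle on $u,v,w$, inverting a $2\times2$ matrix gives
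\begin{equation}
\mu_{u\sigma} = {g_{\sigma v}+g_{\sigma w}+2g_{\sigma v}g_{\sigma w}
  \over 1-g_{\sigma v}g_{\sigma w}},
\end{equation}
in agreement with the sum over walks performed there.

\subsection{Regular graphs}
Suppose each node lies in one single edge and one triangle.  If we iterate from zero, all edges send a common message~$\mu$ at each step and all triangles a common message~$\nu$.  The same is then true of the solution, however the motifs are connected, and
\begin{equation}
\mu={1\over z-\nu},\qquad \nu={2\over z-\mu-1}.
\end{equation}
Eliminating~$\nu$, we recover Newman's result
\begin{equation}
\hat\rho(z)={1/\pi\over\mu-1/\mu},\quad
z\mu^2-(z^2-z-1)\mu+z-1=0,
\end{equation}
with the root chosen so that both $\mu$ and~$\nu$ are admissible.  By~\eqref{eq:meandegree}, this expression is within $2\epsilon_R/(\pi\eta)+3/(\pi R\eta^2)$ of the true density for every such network, random or not.

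\subsection{Random graphs}
Suppose instead that the motifs are placed at random, with the numbers of edges and triangles at each node drawn from Poisson distributions of fixed mean.  The largest degree now diverges with~$n$, but it plays no part in Eq.~\eqref{eq:meandegree}.  The mean degree tends to a constant and the factor graph, a sparse random bipartite graph, is locally tree-like~\cite{KN10}, so $\hat\rho(z)-\rho(z)\to0$ in probability for every fixed $\eta>0$.

\section{Conclusions}
We have given an elementary proof of the message passing formula for the spectra of sparse networks whose motifs are joined in a locally tree-like fashion.  The message passing equations say that the inverses of certain matrices, one for each motif, agree on their diagonals.  Multiplying these inverses along paths gives the resolvent exactly when the factor graph has no loops.  Otherwise, tapering the product over a distance~$R$ costs an error of order~$1/R$.

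The bound~\eqref{eq:main} is not uniform as $\eta\to0$, so as usual the limit of large size must be taken first.  For networks in which a nonvanishing fraction of the nodes have diverging degree, the bound and the order-by-order statement remain valid, but we make no general claim of convergence at fixed~$z$.  It would be interesting to know whether an error bound exists that does not involve the degrees at all.

\end{document}
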